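# Geometric or Rational-Power Convergence of Optimal Values in a Class of Convex Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimax semi-infinite programs whose unknown is a vector of algebraic or trigonometric polynomials of degree $L$ in one variable, as in filter and beamformer design. The cost is assumed to be upper semicontinuous, locally bounded and subanalytic, and to be convex and uniformly coercive in the response. No constraint qualification is imposed. We prove that the gap between the optimal value and its limit either decays at least geometrically or equals $L^{-\alpha+o(1)}$ with a positive rational number $\alpha$. The exponent is determined by finitely many local subproblems of one fixed degree. For finitely many analytic constraints, the gap in the second case lies between $L^{-\alpha}\exp(-C\sqrt{\log L})$ and $C(\log L/L)^{\alpha}$. Linear examples attain both bounds up to the value of $C$.

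**Keywords** Semi-infinite programming · Convergence rate · Resolution of singularities · Filter design · Beamformer design

**Mathematics Subject Classification (2020)** 90C34 · 41A25 · 41A29 · 32B20

## 1 Introduction

Minimax designs of filters and broadband beamformers are semi-infinite programming (SIP) problems whose optimal value $y_L$ depends on the filter length. Feng, Chen, Chen and Yiu [1] showed, under nondegeneracy conditions, that $y_L$ tends to the largest optimal value $y^*$ of the subproblems posed at single frequencies. Such limits are used for beamformer design in [2,3]. The limit tells the designer which targets are reachable. To know the length that a target requires, one needs the size of $y_L-y^*$.

Related work gives convergence of polynomial solutions for time-varying semidefinite programs [4], a sufficient condition for attaining the limit in scalar Chebyshev centre problems [5], and finiteness principles for selections of a fixed smoothness [6]. For the approximation of one prescribed function, the rates go back to Bernstein [7]: the error is geometric for analytic functions, and has order $L^{-\alpha}$ for $|t|^\alpha$ unless $\alpha$ is an even integer. These theorems do not determine $y_L-y^*$. A good response need not stay near one prescribed function, and the sets in which it may move can shrink at different speeds in different directions.

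We determine the rate for convex, coercive problems with subanalytic data and one frequency variable (Assumptions 1 and 2). If the level $y^*$ can be met near every frequency by an analytic response, the convergence is at least geometric. Otherwise there are a rational $\alpha>0$ and a number $\vartheta<1$ such that, for large $L$,

$$L^{-\alpha}\exp\big(-C(\log L)^{\vartheta}\big)\le y_L-y^*\le C\Big(\frac{\log L}{L}\Big)^{\alpha}. \tag{1}$$

For finitely many analytic constraints one may take $\vartheta=1/2$, and both bounds are then sharp. To our knowledge, even the existence of the exponent was not previously known for linear constraints.

The main step is a reduction of degree. After a slight shrinking of the interval, any bounded holomorphic local solution can be replaced by a polynomial of fixed degree with comparable error. The proof uses Hironaka's resolution of singularities and the maximal term argument of Wiman–Valiron theory. One auxiliary lemma is a real version of Greenberg's approximation theorem [8], and one example adapts Newman's products [9].

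Section 2 states the problem, and Section 3 proves (1). Section 4 gives the sharpness examples and shows that $\alpha$ can have an arbitrarily large denominator. Section 5 concludes.

## 2 Problem Formulation

The problem under study is

$$P(L)\qquad \min_{y\in\mathbb R,\ H\in V_L^N}\ y\qquad\text{s.t.}\quad G(t,H(t))-y\le 0,\quad \forall t\in\Omega .$$

**Assumption 1** *The function $G:\Omega\times\mathbb R^N\to\mathbb R$ is upper semicontinuous, is bounded on bounded sets, and has a subanalytic graph. Each $G(t,\cdot)$ is convex, and $G(t,h)\to\infty$ as $|h|\to\infty$, uniformly in $t$.*

**Assumption 2** *One of the following holds.*

*(a) $\Omega=\mathbb T=\mathbb R/2\pi\mathbb Z$, and $V_L$ consists of the real trigonometric polynomials of degree at most $L$.*

*(b) $\Omega$ is a finite union of disjoint compact intervals of positive length, and $V_L$ consists of the real polynomials of degree at most $L$.*

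*(c) $\Omega$ is as in (b) and has diameter less than $2\pi$, and $V_L$ is as in (a).*

We call $G$ *semianalytic* if the set $\{y>G(t,h)\}$ is locally described by finitely many analytic equations and inequalities. This holds for $G=\max_i g_i$ with finitely many analytic $g_i$, the form used in [1]. Subanalytic costs also include maxima of analytic functions over compact semianalytic families, such as a continuum of source directions.

Let $y_L$ be the optimal value of $P(L)$, and put

$$y^*=\sup_{t\in\Omega}\min_h G(t,h),\qquad F=\max\{G-y^*,0\}.$$

Then $\min_hF(t,h)=0$ for every $t$, and

$$e_L:=y_L-y^*=\min_{H\in V_L^N}\ \sup_{t\in\Omega}F(t,H(t)).$$

By convexity, $F(t,\cdot)$ is Lipschitz on each bounded set, uniformly in $t$. Fix $R>0$ such that $F(t,h)\le1$ implies $|h|\le R$, and let $B=3R$. Positive constants $c,C$ may change from line to line.

We use standard facts about globally subanalytic sets [10,11]. They include the bounded subanalytic sets, are closed under first-order definitions, and admit selections in the same class. A bounded globally subanalytic function of one variable is analytic outside a finite set and has a convergent Puiseux expansion on each side of every point.

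Call $s\in\Omega$ *regular* if some map $H$, analytic near $s$, satisfies $F(t,H(t))=0$ for all $t\in\Omega$ near $s$. Otherwise call $s$ *singular*. Our local subproblems are

$$E_m(s,\rho)=\min_{\deg Q\le m}\ \sup\{F(t,Q(t)):t\in\Omega,\ |t-s|\le\rho\},$$

where $Q$ is a vector of algebraic polynomials. Upper semicontinuity gives $E_m(s,\rho)\to0$ as $\rho\to0$. By the facts above, either $E_m(s,\rho)\sim c\rho^{\alpha_m(s)}$ with a rational $\alpha_m(s)>0$, or $E_m(s,\rho)=0$ for small $\rho$. In the latter case we set $\alpha_m(s)=\infty$. These exponents are nondecreasing in $m$, and we write

$$\alpha(s)=\sup_m\alpha_m(s).$$

## 3 Convergence Rate Analysis

In Sections 3.1–3.3 we take $\Omega=\mathbb T$. We use only that $F$ satisfies Assumption 1 and has minimum zero for each $t$.

A *local solution at $s$*, with radius $\rho$, error $\varepsilon$ and bound $B'$, is a holomorphic map $P:\{|t-s|<\rho\}\to\mathbb C^N$ such that $|P|\le B'$, and such that $P(t)$ is real with $F(t,P(t))\le\varepsilon$ for real $t$. The bound is $B$ unless stated otherwise.

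### 3.1 Gluing of Local Solutions

**Lemma 3.1** *There are finitely many singular points. For each $B'$ there are $\rho_0,c,C>0$ with the following property. If $\rho\le\rho_0$ and every singular point has a local solution with radius $\rho$, error $\varepsilon\ge0$ and bound $B'$, then*

$$e_L\le\varepsilon+C\rho^{-1}e^{-c\rho L}\qquad\text{for all }L. \tag{2}$$

*Proof* (i) Choose a subanalytic $H^*$ with $F(t,H^*(t))=0$. It is analytic outside a finite set, which contains all singular points.

Every $s\in\mathbb T$ has a local solution $P_s$ with radius $\rho/4$, error $\varepsilon$ and a uniform bound. Within distance $\rho/2$ of a singular point, use the given solution. From there up to a small fixed distance, use the Puiseux series of $H^*$. The remaining points form a compact set of regular points, for which finitely many analytic germs suffice. Rename the common radius $\rho\le1$ and the common bound $B'$.

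(ii) Let $q=\lceil8\pi/\rho\rceil$ and $k=\lfloor L/q\rfloor$. Since $e_L$ is bounded, we may assume $q2^{-k}\le1$. The Jackson kernel

$$K(t)=\Big(\frac{\sin(qt/2)}{q\sin(t/2)}\Big)^{2k}$$

has degree $k(q-1)$ and satisfies $K(t)\le(\pi/(q|t|))^{2k}$ for $0<|t|\le\pi$. Let $s$ run through $kq$ equally spaced points of $\mathbb T$. Then $\sum_sK(t-s)$ is a constant, which is at least 1. Dividing by it gives nonnegative weights $\lambda_s(t)$ with sum 1.

The map $w\mapsto P_s(s+\arcsin w)$ is holomorphic and bounded by $B'$ on $|w|\le\rho/2$. Let $p_s(t)$ be its Taylor polynomial of degree $k-1$, evaluated at $w=\sin(t-s)$. Write $d$ for the distance from $t$ to $s$. If $d\le\rho/4$, then $|p_s(t)-P_s(t)|\le2^{1-k}B'$. Otherwise $|p_s(t)|\le2B'(4d/\rho)^k$, and hence

$$\lambda_s(t)\big(|p_s(t)|+B'\big)\le3B'\Big(\frac{4\pi^2}{\rho q^2d}\Big)^k\le3B'4^{-k}.$$

Thus $H=\sum_s\lambda_sp_s$ has degree at most $L$, and $H(t)$ is within $Cq2^{-k}$ of

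$$\sum_{d\le\rho/4}\lambda_s(t)P_s(t)+\sum_{d>\rho/4}\lambda_s(t)P_t(t).$$

At this convex combination, $F(t,\cdot)\le\varepsilon$. The Lipschitz property gives (2). □

### 3.2 Structure Near a Singular Point

Throughout this subsection and the next, $0$ is a singular point. Put $n=N+2$ and

$$X=\{(t,y,h):y>F(t,h)\},\qquad Z=\{(0,0,h):|h|\le B\}.$$

A *unit* is an analytic germ that does not vanish at the origin. A *chart* at $p\in Z$ is an analytic germ $\pi=(t,y,h):(\mathbb R^n,0)\to(\mathbb R^n,p)$ with three properties.

**(C1)** $t(z)=\sigma z^a$ with $\sigma=\pm1$, and $y(z)$ is $z^b$ times a unit. Here $a,b\in\mathbb N^n$.

**(C2)** In a small cube about $0$, the set $\pi^{-1}(X)$ contains each open orthant that it meets. We call these orthants *feasible*.

**(C3)** $\pi=\pi_1\circ\cdots\circ\pi_\ell\circ\iota$, where $\ell\ge1$ and $\iota$ multiplies each coordinate by a unit. Each $\pi_j$ is an analytic germ whose Jacobian is not identically zero. It has a left inverse $r_j$ whose components are quotients of nonzero analytic germs at $\pi_j(0)$.

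The next lemma is Hironaka's theorem in the form we need.

**Lemma 3.2** *There is a family of charts such that, whatever neighborhoods of $0$ are chosen in them, finitely many of their images cover a neighborhood of $Z$. If $X$ is semianalytic, one may take $\ell=1$.*

*Proof* Fix $p\in Z$. Suppose first that $X$ is semianalytic. Let $f$ be the product of $t$, $y$ and the nonzero germs whose signs define $X$ near $p$. Resolution over the ring $\mathcal O_p$ of convergent power series [12] gives a regular scheme, projective and birational over $\operatorname{Spec}\mathcal O_p$, on which $f$ has simple normal crossings. The associated real analytic map is proper and maps onto a neighborhood of $p$. At each real point above $p$, there are local coordinates in the fraction field of $\mathcal O_p$ in which every factor of $f$ is a monomial times a unit. This gives (C2), and (C3) with $\ell=1$.

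In general we use the rectilinearization theorem [13,14]. It provides finitely many compositions of local blowings-up, under each of which $X$ pulls back to a union of coordinate quadrants. The images of suitable compact subsets of their domains cover a neighborhood of $p$. Further local blowings-up make $t$, $y$ and the previous coordinates monomials times units, with the same covering property [10, Theorem 4.4]. Every local blowing-up and every coordinate change has an inverse of the form required in (C3).

In both cases $a\ne0$, since $t(p)=0$. Multiplying one coordinate by a unit therefore gives (C1). The covering assertion follows from compactness, first of the relevant fibres over $p$ and then of $Z$. □

Convexity gives a family of feasible points that depends linearly on free parameters.

**Lemma 3.3** *Suppose that the entries of $a$ have greatest common divisor 1. Then there are a finite set $S\subset\mathbb N^n\setminus\{0\}$, analytic vector germs $v_0(t),v_\chi(t)$ and units $U_\chi(z)$ such that, with $t=\sigma z^a$,*

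$$h(z)=v_0(t)+\sum_{\chi\in S}U_\chi(z)z^\chi v_\chi(t). \tag{3}$$

*Moreover, there are $\mu\in\mathbb R^S$ and $\kappa>0$ such that*

$$F\Big(t,\ v_0(t)+\sum_{\chi\in S}c_\chi z^\chi v_\chi(t)\Big)\le C|z^b| \tag{4}$$

*for all small $z$ in a feasible orthant and all real $c_\chi$ with $|c_\chi-\mu_\chi|\le\kappa$.*

*Proof* Let $\Gamma=\{\chi\in\mathbb N^n:\chi-a\notin\mathbb N^n\}$. Every exponent is uniquely $\chi+la$ with $\chi\in\Gamma$ and $l\in\mathbb N$. Regrouping the Taylor series gives $h(z)=\sum_{\chi\in\Gamma}z^\chi v_\chi(t)$. By Cauchy's estimates, this series also converges near the origin when $t$ and $z$ are independent variables.

Let $\mathcal O=\mathbb R\{t,z\}$, with maximal ideal $\mathfrak m$. Let $\mathcal M\subset\mathcal O^N$ be generated by the vectors $z^\chi v_\chi$ with $\chi\in\Gamma\setminus\{0\}$. By Noetherianity and the Artin–Rees lemma, there is $d\ge1$ such that the vectors indexed by $S=\{\chi\in\Gamma:0<|\chi|<d\}$ generate $\mathcal M$, and

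$$\mathcal M\cap\mathfrak m^d\mathcal O^N\subset\mathfrak m\mathcal M.$$

The sum of the terms with $|\chi|\ge d$ lies in $\mathcal M$ by Krull's intersection theorem. It therefore lies in $\mathfrak m\mathcal M$. This proves (3), with $U_\chi(0)=1$.

By the hypothesis on $a$, distinct elements of $\Gamma$ do not differ by a real multiple of $a$. So the functions $\theta\mapsto e^{\chi\cdot\theta}$, $\chi\in S\cup\{0\}$, are linearly independent on $a^\perp$. Choose $\theta_0,\dots,\theta_{|S|}\in a^\perp$ such that the points $(e^{\chi\cdot\theta_i})_{\chi\in S}$ span a full-dimensional simplex. Let $\mu$ be its barycentre.

Let $z^{(i)}$ be the coordinatewise product $ze^{\theta_i}$. These points lie in the orthant of $z$ and have the same value of $t$. Hence $F(t,h(z^{(i)}))\le C|z^b|$. For small $z$, the points $(U_\chi(z^{(i)})e^{\chi\cdot\theta_i})_{\chi\in S}$ are close to the vertices of the simplex. Their convex hull then contains a fixed cube about $\mu$. Now (4) follows from (3) and convexity. □

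We now fix neighborhoods. For each chart, take a small complex polydisc $\Delta$ of radius less than 1 on which the preceding statements hold. Then choose complex polydiscs $D_0,\dots,D_\ell$, successively and centred at the base points, with these properties:

- The numerators and denominators of $r_j$ are holomorphic on $D_{j-1}$ and, after scaling, bounded by 1.
- $\pi_j(D_j)\subset\frac14D_{j-1}$, where the radii are scaled about the centre.
- $\iota^{-1}(D_\ell)\subset\Delta$, and the modulus of each unit in $\iota^{-1}$ varies by at most a factor 2 on $D_\ell$.

Put $\Pi=\pi_1\circ\cdots\circ\pi_\ell$ and $V=\frac14D_\ell\cap\mathbb R^n$. Retain finitely many charts whose sets $\Pi(V)$ cover a neighborhood of $Z$. Let $\ell_*$ be the largest $\ell$ among them, and set

$$\vartheta=1-2^{-\ell_*}.$$

Thus $\vartheta=1/2$ in the semianalytic case.

For each chart, let $\Psi$ be the product of all numerators and denominators of the $r_j$, pulled back to $D_\ell$. Let $\Sigma_\tau$ be the union over the charts of the sets $\Pi(V\cap\{|\Psi|\le\tau\})$. Since $\Psi\not\equiv0$, a small negative power of $|\Psi|$ is integrable on $V$. Since $\Pi$ is Lipschitz on $V$,

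$$\operatorname{vol}\Sigma_\tau\le C\tau^c. \tag{5}$$

The following crude lower bound is the Greenberg-type step.

**Lemma 3.4** *There is an integer $A\ge1$ such that every local solution at $0$ with small radius $\rho$ has error at least $\rho^A$.*

*Proof* (i) Let $A_0$ be an even integer larger than every $b_j$ in every retained chart. We claim that no analytic germ $J$ satisfies $F(t,J(t))\le Ct^{A_0}$ near $0$.

Suppose that $J$ does. If $w_0$ is large and $|w|\le1$, the arc

$$\gamma(t)=\big(t,\ w_0t^{A_0},\ J(t)+wt^{A_0}\big)$$

lies in $X$ for small $t\ne0$, and $\gamma(0)\in Z$. The set $\Sigma_0$ has measure zero. By Fubini's theorem, we can fix $(w_0,w)$ and a sequence $t_i\downarrow0$ with $\gamma(t_i)\notin\Sigma_0$. After passing to a subsequence, all $\gamma(t_i)$ lie in the same $\Pi(V)$.

Put $\gamma_0=\gamma$ and $\gamma_j=r_j\circ\gamma_{j-1}$. Inductively, $\gamma_j$ is meromorphic at $0$ and $\gamma_j(t_i)\in\frac14D_j$. So $\gamma_j$ is holomorphic at $0$. Also $\pi_j\circ\gamma_j=\gamma_{j-1}$, because this holds at every $t_i$. We obtain an analytic arc $z=\iota^{-1}\circ\gamma_\ell$ in $\Delta$ with $\pi\circ z=\gamma$. None of its coordinates vanishes identically.

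Let $\nu_j$ be the order of $z_j$ at $0$. Then $a\cdot\nu=1$ and $b\cdot\nu=A_0$. Exactly one index has $a_j\nu_j>0$, and it contributes less than $A_0$ to $b\cdot\nu$. So some other index has $b_j\nu_j>0$ and $a_j=0$.

Multiply that coordinate by $\lambda\in(0,1]$ and let $\lambda\downarrow0$. The orthant and the value of $t$ are unchanged, while $y\to0$. The limit is an analytic $H$ with $F(t,H(t))=0$ for small $t\ne0$. Since $H(0)=J(0)$, this also holds at $t=0$. Thus $0$ is regular, a contradiction.

(ii) For a constant $C_1$, define

$$\omega(\rho)=\min_J\ \sup_{|u|\le1/2}\ \max\{F(\rho u,J(u))-C_1u^{A_0},\,0\}.$$

Here $J$ ranges over the real polynomials of degree less than $A_0$ whose coefficient vectors have norm at most $B$. The minimum is attained, so it is positive by (i). As $\omega$ is globally subanalytic, $\omega(\rho)\ge\rho^A$ for some $A$ and all small $\rho$.

If $P$ is a local solution, the Taylor polynomial of $P(\rho u)$ of degree $A_0-1$ is such a $J$. It differs from $P(\rho u)$ by at most $2B|u|^{A_0}$ for $|u|\le1/2$. For a suitable fixed $C_1$, the error of $P$ is therefore at least $\omega(\rho)$. □

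### 3.3 Reduction to a Fixed Degree

A local solution need not lift to one chart on its whole disc. After a small perturbation, it does lift on a circle that is not much smaller. Write $\Lambda=\log(1/\rho)$.

**Lemma 3.5** *Let $P$ be a local solution at $0$ with sufficiently small radius $\rho$ and error $\varepsilon$. There are $y_0\in[3\varepsilon,4\varepsilon]$, a vector $w\in\mathbb R^N$ with $|w|\le\varepsilon$, a chart, and a radius $x\in[\rho\exp(-C\Lambda^\vartheta),\rho)$ with the following properties. The map $P+w$ has error at most $2\varepsilon$. There is a holomorphic map $z$ from a neighborhood of $|t|=x$ into $\Delta$ such that, on this circle,*

$$\pi(z(t))=(t,y_0,P(t)+w),\qquad z(\bar t)=\overline{z(t)},\qquad 0<|z_j(t)|\le4|z_j(x)|. \tag{6}$$

*Proof* (i) Let $I=\lceil K\Lambda^\vartheta\rceil$. The constant $K$ is chosen below, and the other constants do not depend on it. For small $\rho$ we have $2I\le\Lambda$. Consider the sample radii

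$$x_i=\lambda\rho e^{-i},\qquad I\le i<2I,$$

and the map $\gamma(t)=(t,y_0,P(t)+w)$. The parameters range over $\lambda\in[1,2]$, $y_0\in[3\varepsilon,4\varepsilon]$ and $|w|\le c\varepsilon$. We take $c\le1$ so small that $P+w$ has error at most $2\varepsilon$.

By Lemma 3.4, the parameter set has volume at least $c\rho^{A(N+1)}$. For each $i$, the map $(\lambda,y_0,w)\mapsto\gamma(x_i)$ is injective, with Jacobian $\rho e^{-i}\ge\rho^2$. By (5), for a large constant $A_1$ we can fix the parameters so that no $\gamma(x_i)$ belongs to $\Sigma_{\rho^{A_1}}$.

By Cauchy's estimate, $\gamma$ has oscillation $O(e^{-I})$ on $|t|\le2\rho e^{-I}$. So all $\gamma(x_i)$ are close to $Z$. One set $\Pi(V)$ therefore contains $\gamma(x_i)$ for a set $\mathcal X_0$ of at least $cI$ sample radii. For these, write $\gamma(x_i)=\Pi(p_i)$ with $p_i\in V$. Every factor of $\Psi$ has modulus at least $\rho^{A_1}$ at $p_i$.

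(ii) For $j=0,\dots,\ell$ we construct sets $\mathcal X_j\subset\mathcal X_0$ of cardinality

$$n_j\ge c_j\Lambda(I/\Lambda)^{2^j}, \tag{7}$$

and holomorphic maps $\gamma_j$ from the annuli $\{\min\mathcal X_j\le|t|\le\max\mathcal X_j\}$ into $D_j$. They will commute with conjugation and satisfy

$$\pi_1\circ\cdots\circ\pi_j\circ\gamma_j=\gamma,\qquad \gamma_j(x_i)=\pi_{j+1}\circ\cdots\circ\pi_\ell(p_i)\quad(x_i\in\mathcal X_j).$$

The right side of (7) is at least $c_jK^{2^{\ell_*}}$. Hence a large $K$ makes all these sets as large as the argument requires. For $j=0$, take $\gamma_0=\gamma$; the oscillation bound keeps its values in $D_0$.

Given $\gamma_j$, let $\psi=\sum_{k\in\mathbb Z}\psi_kt^k$ be a numerator or denominator of $r_{j+1}$ composed with $\gamma_j$. As a function of $\xi=\log|t|$,

$$m_\psi(\xi)=\max_k\,(\log|\psi_k|+k\xi)$$

is convex and piecewise linear, with integer slopes. It is nonpositive because $|\psi|\le1$. At a radius $x_i\in\mathcal X_j$ other than the two extreme ones, $|\psi_k|x_i^k\le e^{-|k|}$. Hence

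$$\rho^{A_1}\le|\psi(x_i)|\le e^{m_\psi(\log x_i)/2}\sum_ke^{-|k|/2},$$

so $m_\psi(\log x_i)\ge-C\Lambda$.

The logarithms of the sample radii are at least 1 apart. By convexity, on the range of the middle third of $\mathcal X_j$, the slopes of $m_\psi$ have modulus at most $C\Lambda/n_j$. The $2n$ functions $m_\psi$ together have at most $C\Lambda/n_j$ corners there. Thus some interval on which all of them are affine contains at least $cn_j^2/\Lambda$ sample points. Delete the first four and the last four of these, and let $\mathcal X_{j+1}$ be the remaining radii. This gives (7).

On the new annulus, each $\psi$ has an index $\nu$ with $|\psi_kt^k|\le e^{-4|k-\nu|}|\psi_\nu t^\nu|$ for all $k$. Therefore

$$\Big|\frac{\psi(t)}{\psi_\nu t^\nu}-1\Big|\le\frac2{e^4-1}<\frac1{20}.$$

Each coordinate of $\gamma_{j+1}=r_{j+1}\circ\gamma_j$ is thus a Laurent monomial times a function of modulus between $19/21$ and $21/19$. At the sample radii, $\gamma_{j+1}$ has the required values, which lie in $\frac14D_{j+1}$. Comparison with the two extreme radii shows that the whole annulus is mapped into $D_{j+1}$.

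Near $\gamma_{j+1}(x_i)$, the map $\pi_{j+1}$ has the holomorphic left inverse $r_{j+1}$, so it is locally invertible. Hence $\pi_{j+1}\circ\gamma_{j+1}=\gamma_j$ near $x_i$, and then on the whole annulus.

(iii) Take $x\in\mathcal X_\ell$ and $z=\iota^{-1}\circ\gamma_\ell$. Since $2(21/19)^2<4$, (6) holds. □

**Theorem 3.1** *There are an integer $M$ and a constant $C$ such that, if a local solution at the singular point $0$ has sufficiently small radius $\rho$ and error $\varepsilon$, then*

$$E_M\big(0,\ \rho\exp(-C\Lambda^\vartheta)\big)\le C\varepsilon. \tag{8}$$

*Proof* Since $E_M$ is bounded, we may assume that $\varepsilon$ is small. Apply Lemma 3.5 and write $P$ for $P+w$. Put $\zeta=z(x)$ and $u=t/x$. Then

$$\sigma\zeta^a=x,\qquad|\zeta^b|\le C\varepsilon,\qquad x^A\le\varepsilon.$$

(i) *We replace the lift by monomials with bounded exponents.* Let $\nu_j$ be the winding number of $z_j$ on $|t|=x$. Then $a\cdot\nu=1$, so Lemma 3.3 applies. By conjugation symmetry, the argument of $z_j$ changes by $\nu_j$ half-turns along the upper half circle. Hence $z_j(-x)$ has the sign of $(-1)^{\nu_j}\zeta_j$. Both $z(x)$ and $z(-x)$ lie in feasible orthants.

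Renumber the coordinates so that $a_1>0$ and $|\zeta_1|\le x^{1/|a|}$, where $|a|=\sum_j a_j$. For $j>1$, let $k_j\in[0,2a_1)$ be the residue of $\nu_j$ modulo $2a_1$. Put

$$k_1=\nu_1+\sum_{j>1}a_j\frac{\nu_j-k_j}{a_1}.$$

Then $a\cdot k=1$, $k_j\equiv\nu_j\pmod2$ and $|k_j|\le2|a|$ for all $j$.

Define $\tilde z_j(u)=\zeta_ju^{k_j}$ and $\eta=1/(4|a|^2)$. Then $\sigma\tilde z(u)^a=t$. For real $u$ with $x^\eta\le|u|\le1$, we have $|\tilde z_1|\le x^{1/(2|a|)}$ and $|\tilde z_j|\le|\zeta_j|$ for $j>1$. So $\tilde z(u)\in\Delta$. By the parity condition, it lies in the orthant of $z(x)$ or of $z(-x)$, which is feasible.

(ii) *We separate the high-order terms.* Fix an integer $d$ that bounds $|k\cdot b|$ and all $|k\cdot\chi|$, $\chi\in S$. Fix an even integer $q$ with $\eta(q-d)\ge A$. Both can be chosen to depend only on the finite family of charts.

By (3) and (6), on $|u|=1$ we have

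$$P(t)=v_0(t)+\sum_{\chi\in S}\zeta^\chi f_\chi(u)v_\chi(t),\qquad f_\chi(u)=\frac{U_\chi(z(t))\,z(t)^\chi}{\zeta^\chi},$$

and $|f_\chi|\le C$. The Laurent coefficients of $f_\chi$ are thus real and bounded by $C$. Let $\tau_\chi$ be the part of this series with exponents greater than $q+d$. It is holomorphic on the closed unit disc, and $|\tau_\chi(u)|\le C|u|^{q+d+1}$ for $|u|\le1/2$. Define

$$T=\sum_{\chi\in S}\zeta^\chi\tau_\chi(u)v_\chi(t),\qquad \tilde P=v_0(t)+\sum_{\chi\in S}\mu_\chi\tilde z(u)^\chi v_\chi(t),$$

$$W=(1-u^q)(P-T)+u^q\tilde P.$$

Since $q\ge d$, the map $W$ is holomorphic on $|u|\le1$.

(iii) *The error of $W$ is $O(\varepsilon)$.* We can write

$$W=(1-u^q)P+u^q\Big(v_0+\sum_{\chi\in S}c_\chi\tilde z^\chi v_\chi\Big),\qquad c_\chi=\mu_\chi-(1-u^q)u^{-q-k\cdot\chi}\tau_\chi(u).$$

For $|u|\le1/2$ we have $|c_\chi-\mu_\chi|\le C|u|$. This is at most $\kappa$ when $|u|\le u_0$, for a constant $u_0\in(0,1/2]$. For real $u$ with $x^\eta\le|u|\le u_0$, convexity and (4) give

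$$F(t,W)\le2\varepsilon+Cu^q|\zeta^b|\,|u|^{k\cdot b}\le C\varepsilon.$$

For $|u|\le x^\eta$ we have $|W-P|\le C|u|^{q-d}\le Cx^A\le C\varepsilon$. Thus $F(t,W)\le C\varepsilon$ on all of $[-u_0x,u_0x]$.

(iv) *The map $W$ is nearly a polynomial of fixed degree.* On $|u|=1$, it is a finite sum of products. In each product, one factor is $v_0(xu)$ or some $v_\chi(xu)$, whose coefficient of $u^l$ is $O((Cx)^l)$. The other is a Laurent series with bounded coefficients and no exponent above $2q+d$. For $l>2q+d$, the coefficient of $u^l$ in $W$ is therefore $O((Cx)^{l-2q-d})$.

Let $M=2q+d+A$. The Taylor polynomial of $W$ of degree $M$ differs from $W$ by $O(x^A)=O(\varepsilon)$ on $|u|\le1$. Hence $E_M(0,u_0x)\le C\varepsilon$, and (8) follows. □

### 3.4 Rate of the Optimal Values

We can now prove the main result, for every index set in Assumption 2.

**Theorem 3.2** *Suppose that Assumptions 1 and 2 hold. Then there are finitely many singular points, and the following statements hold.*

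*(i) If there is no singular point, then $0\le y_L-y^*\le Ce^{-cL}$.*

*(ii) Otherwise, there is an integer $M$ such that $\alpha(s)=\alpha_M(s)<\infty$ at every singular point. Let $\alpha$ be the least of the numbers $\alpha(s)$ at interior singular points and $2\alpha(s)$ at singular endpoints. Then $\alpha$ is a positive rational number, and for some $\vartheta<1$ and all large $L$,*

$$L^{-\alpha}\exp\big(-C(\log L)^\vartheta\big)\le y_L-y^*\le C\Big(\frac{\log L}{L}\Big)^\alpha .$$

*If $G$ is semianalytic, one may take $\vartheta=1/2$.*

*Proof* *Step 1: the circle.* Finiteness and (i) follow from Lemma 3.1, with $\varepsilon=0$ and $\rho=\rho_0$. For (ii), take $M$ and $\vartheta$ large enough for Theorem 3.1 at every singular point.

Let $s$ be singular and $m\ge M$. For small $\rho$, a minimizer for $E_m(s,\rho)$ is bounded by $R$ on $[s-\rho,s+\rho]$. By equivalence of norms on polynomials of degree $m$, it is bounded by $B$ on a disc of radius $c_m\rho$. Lemma 3.4 gives $\alpha_m(s)<\infty$, and Theorem 3.1 gives

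$$E_M(s,\rho^{1+o(1)})\le CE_m(s,\rho).$$

Hence $\alpha_m(s)\le\alpha_M(s)$, and so $\alpha(s)=\alpha_M(s)$.

Minimizers for $E_M(s,\rho)$ are uniformly bounded on the discs of radius $\rho$ and have error $O(\rho^\alpha)$. Lemma 3.1 with $\rho=K\log L/L$, for a large constant $K$, gives the upper bound.

For large $L$, an optimal $H$ for $P(L)$ is therefore bounded by $R$ on the real axis. Bernstein's inequality gives $|H(t)|\le Re^{L|\operatorname{Im}t|}$. So $H$ is a local solution at every point, with radius $1/L$ and error $e_L$. Theorem 3.1, at a singular point with $\alpha(s)=\alpha$, gives the lower bound.

*Step 2: one interval.* First note that $\alpha(s)$ does not depend on the analytic coordinate used at $s$. Indeed, a minimizer for $E_m(s,\rho)$ has coefficients $O(\rho^{-m})$. On the interval in question, it differs by $O(\rho^k)$ from its Taylor polynomial of degree $m+k$ in a new coordinate. The new exponents thus satisfy $\alpha'_{m+k}\ge\min\{\alpha_m,k\}$, and conversely. So the supremum is unchanged, and so is its attainment when it is finite.

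Normalize the interval to $[-1,1]$ and apply Step 1 to $F(\cos\theta,h)$. By convexity, taking the even part of a response does not increase its error on a symmetric set. The resulting gap is therefore the gap for algebraic polynomials.

At interior points, $\theta$ is an analytic coordinate. At the endpoint $t=1$, the function $\theta^2$ is an analytic coordinate, and even germs and polynomials in $\theta$ are germs and polynomials in $\theta^2$. The other endpoint is similar. Singular points therefore correspond, and the exponents at endpoints are doubled.

*Step 3: cases (b) and (c).* Let $V_L'$ consist of the functions that are polynomials of degree at most $L$ on each interval separately. The corresponding gap $e_L'$ is the largest of the gaps of $F$ on the intervals. It satisfies the theorem by Step 2.

Both $V_L$ and $V_L'$ have the two Bernstein–Walsh properties [15]. First, their elements extend to a fixed complex neighborhood of $\Omega$, with supremum at most $e^{CL}$ times the supremum on $\Omega$. Second, every function that is real on $\Omega$, and holomorphic and bounded by 1 on a fixed neighborhood, is approximated on $\Omega$ within $Ce^{-cL}$. In case (c), apply these facts to the arcs $e^{i\Omega}$, whose complement is connected.

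Optimal responses are uniformly bounded on $\Omega$. For a large integer $K$, it follows that

$$e'_{KL}\le e_L+Ce^{-L},\qquad e_{KL}\le e_L'+Ce^{-L}.$$

Both sequences are nonincreasing, so the stated bounds pass from $e'_L$ to $e_L$. □

Inverting these bounds gives the length required for a prescribed accuracy.

**Corollary 3.1** *Under Assumptions 1 and 2, let $L(\varepsilon)$ be the least $L$ with $y_L\le y^*+\varepsilon$. In case (i), $L(\varepsilon)=O(\log(1/\varepsilon))$. In case (ii), for small $\varepsilon$,*

$$\varepsilon^{-1/\alpha}\exp\big(-C(\log(1/\varepsilon))^{\vartheta}\big)\le L(\varepsilon)\le C\varepsilon^{-1/\alpha}\log(1/\varepsilon).$$

The argument of [1] rests on nonsingularity of the KKT Jacobian at every $t$. For analytic convex $g_i$, that condition gives analytic local minimizers by the implicit function theorem. Such problems fall under case (i).

## 4 Examples

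In each example, $\Omega=\mathbb T$, $w=\sin t$, and $G$ is a maximum of finitely many analytic functions that are convex in $h$. We have $G\ge0$ at $w=0$, and we exhibit a response with $G\le0$ that is analytic for $w\ne0$. Hence $y^*=0$, and only $t=0$ and $t=\pi$ can be singular. These two points are symmetric. By Step 2 above, their exponent can be computed with polynomials in $w$.

**Example 4.1:** *The upper bound is attained.* Let $N=1$ and

$$G=\max\{-h,\ -wh,\ w^2(w-h),\ h-1\}.$$

The response $h=\max\{w,0\}$ gives $G\le0$. The constant $h=0$ has error at most $\rho^3$ on $|t|\le\rho$. So Lemma 3.1 gives $e_L\le C(\log L/L)^3$.

Let $H$ be optimal, let $\varepsilon>e_L$ be small, and put $\psi=wH$. Then $|\psi(t)|\le2e^{(L+1)|\operatorname{Im}t|}$. The first two constraints give $|\psi|\le\varepsilon$ on $[-\pi,0]$. The third gives $\psi(t_0)\ge\varepsilon^{2/3}$ at $t_0=\arcsin(2\varepsilon^{1/3})$.

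Slit the disc $|t|<64t_0$ along its negative radius. The harmonic measure of the circle at $t_0$ is $(4/\pi)\arctan(1/8)<1/6$. The two-constants theorem yields

$$\varepsilon^{2/3}\le\varepsilon^{5/6}\big(2e^{64(L+1)t_0}\big)^{1/6}.$$

Thus $\log(1/(2\varepsilon))\le CL\varepsilon^{1/3}$. Let $\varepsilon\downarrow e_L$ and use $e_L\le1/L$ for large $L$. We obtain

$$e_L\asymp(\log L/L)^3,\qquad\alpha=3 .$$

**Example 4.2:** *The lower bound is attained.* Let $N=2$ and

$$G=\max\{|wh_2|-h_1,\ \ |wh_1|-Kw^2h_2,\ \ w^2-h_2,\ \ |h_1|-1,\ \ |h_2|-1\},$$

where the absolute constant $K\ge1$ is fixed below. This is a linear SIP problem with nine constraints. The response $(|w|^3,w^2)$ gives $G\le0$.

Suppose that polynomials of a fixed degree had error $o(\rho^4)$ on $|w|\le\rho$. Rescale them to $(\rho^{-3}h_1(\rho u),\rho^{-2}h_2(\rho u))$. By the third constraint, the norms of these pairs are bounded below. Normalize them and pass to a limit. This gives a nonzero pair of polynomials with

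$$|uq|\le p,\qquad|up|\le Ku^2q\qquad\text{on }[-1,1].$$

Both are then nonzero and nonnegative, so both have even order at $0$. But $p/q\asymp|u|$, which is impossible. Hence $0$ is singular and $\alpha\le4$.

For the upper estimate we use products of Newman's type [9]. Let

$$\Phi_\delta(w)=\prod_{j=0}^{k-1}\Big(1+\frac{w^2}{(4^j\delta)^2}\Big).$$

Suppose that $\delta+|w|\asymp4^i\delta$ with $0\le i\le k$. The $j$th factor of $\Phi_\delta/\Phi_{2\delta}$ is $4e^{O(16^{j-i})}$ for $j<i$, and $e^{O(16^{i-j})}$ for $j\ge i$. So there are absolute constants with

$$c_1(\delta+|w|)\le\delta\,\frac{\Phi_\delta(w)}{\Phi_{2\delta}(w)}\le c_2(\delta+|w|),\qquad -4^k\delta\le w\le4^k\delta.$$

Take $K=2c_2/c_1$ and

$$h_1=c_1^{-1}\delta(w^2+\delta^2)\Phi_\delta,\qquad h_2=(w^2+\delta^2)\Phi_{2\delta}.$$

On this range, the first and third expressions in $G$ are nonpositive. The second is nonpositive for $|w|\ge\delta$, and is at most $C\delta^4$ for $|w|\le\delta$.

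For complex $|w|\le4^k\delta$ we have $|h_1|,|h_2|\le\delta^2e^{Ck^2}$. This is at most 1 if $k=\lfloor c_3\sqrt{\log(1/\delta)}\rfloor$ with $c_3$ small. We thus have a local solution with radius $\rho=4^k\delta/2$, error $C\delta^4$ and bound 2.

Choose $\delta=L^{-1}\exp(-c_3\sqrt{\log L})$. Then $\rho L\ge\frac18(4/e)^{c_3\sqrt{\log L}}$, and (2) gives $e_L\le C\delta^4$. Together with Theorem 3.2, this proves that $\alpha=4$ and

$$L^{-4}e^{-C\sqrt{\log L}}\le e_L\le L^{-4}e^{-c\sqrt{\log L}}$$

for large $L$. In particular, no law of the form $L^{-\alpha}(\log L)^\beta$ holds for this linear problem.

**Example 4.3:** *The denominator of $\alpha$ is unbounded.* Let $N=1$, let $d$ be a positive integer, and put

$$G=\max\{|w|-h,\ \ w^2(h^{2d+2}-w^{2d}),\ \ h-1\}.$$

The response $h=|w|$ gives $G\le0$. Let $\beta=d/(d+1)$.

The quadratic $h=(\delta^\beta+\delta^{-\beta}w^2)/2$ satisfies $h\ge|w|$. When $|w|^{2-\beta}\le\delta^\beta$, it also satisfies $h\le\max\{\delta^\beta,|w|^\beta\}$. Its error on $|w|\le\rho$ is thus at most $\delta^{2d+2}$ if $\delta^\beta=\rho^{2-\beta}$.

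Conversely, let $h=\sum_jc_jw^j$ be optimal of degree $m\ge2$ on $|w|\le\rho$, and let its error be at most $\delta^{2d+2}$ with $0<\delta\le\rho/2$. For $2\delta\le r\le\rho$, the second constraint gives $|h|\le2r^\beta$ on $[r/2,r]$. Hence $|c_j|\le C_mr^{\beta-j}$. Use $r=2\delta$ for $j=0$ and $r=\rho$ for $j\ge2$. The first constraint, applied to the even part of $h$, gives

$$|w|-\delta^{2d+2}\le C_m(\delta^\beta+\rho^{\beta-2}w^2).$$

At $w=\rho^{2-\beta}/(2C_m)$, this forces $\delta^\beta\ge c_m\rho^{2-\beta}$. Therefore

$$\alpha=\frac{2(d+1)(d+2)}{d}.$$

For odd $d$, this fraction is in lowest terms.

## 5 Conclusions

Under Assumptions 1 and 2, the optimal values approach their limit either at least geometrically or with a rational power exponent. In the second case, finitely many local subproblems of fixed degree determine the exponent, and hence the required filter length up to a factor $\varepsilon^{o(1)}$. For semianalytic costs, the correction factors in (1) cannot be improved beyond their constants.

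The degree $M$ comes from a resolution of singularities, and we give no explicit bound for it. We also leave open whether $\vartheta=1/2$ suffices for all subanalytic costs, and whether a rational exponent exists when the polynomials have several variables.
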